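\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Her}{\mathcal H}
\newcommand{\F}{\mathcal F}
\newcommand{\bL}{\mathbf L}
\newcommand{\bv}{\mathbf v}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{\bfseries\Large The Laguerre Unitary Process from a Wronskian}
\author{Claude}
\date{Autonomous unpublished manuscript}

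\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of Ipsen's theorem that the eigenvalues of the Laguerre Unitary Process, at positive integer times, form a determinantal point process with an extended Laguerre kernel. One identity for Gaussian rank-one updates shows that the multi-time generating function is a Wronskian at the origin, and Rodrigues' formula then produces the kernel. The proof needs no group integral, no Weyl integration formula and no multi-time joint density, and it does not invoke the Eynard--Mehta theorem. We also recover the transition density and, for fixed matrix size, the pointwise long-time limit of the rescaled kernel.
\end{abstract}

\section{Introduction}

The Laguerre Unitary Ensemble (LUE) is a matrix analogue of the gamma distribution. Ipsen~\cite{Ipsen} studied the random walk with LUE steps, which he named the Laguerre Unitary Process (LUP). His main theorem says that its eigenvalues form a spatiotemporal determinantal point process, with a kernel built from Laguerre polynomials whose index grows with time. The aim of this paper is a simpler proof of that result, which is Theorem~\ref{thm:main} below.

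The proof in~\cite{Ipsen} first constructs the joint density of all eigenvalues at all observed times. This takes an addition property of the LUE (obtained from the Harish-Chandra--Itzykson--Zuber integral), Weyl's integration formula, and a second group integral from~\cite{KKS}. The Eynard--Mehta theorem~\cite{EM} is then applied, and the bi-orthogonal functions it calls for are computed from determinants of moments.

The group integrals can already be avoided by known methods. The LUP consists of every $N$-th term of a Wishart matrix grown by rank-one updates, and the eigenvalue transition law for such an update is explicit~\cite{FR,Defosseux,DW}. Multi-level kernels for this kind of growth were found by Forrester and Nagao~\cite{FN} and by Borodin and P\'ech\'e~\cite{BP}, whose process was identified with the matrix model by Dieker and Warren~\cite{DW}; see also~\cite{AvMW}. Yang~\cite{Yang} has recently treated arbitrary sequences of row and column additions, a setting which includes the LUP. This is the most elementary earlier route that we know. It still passes through the joint density. One has to leave the degenerate starting point, either through the LUE eigenvalue density or through a second transition law in which eigenvalues are born. One then writes interlacing as a determinant, applies a theorem of Eynard--Mehta type, and inverts or diagonalises a Gram matrix.

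We use rank-one updates too, but we move an observable backwards in time and never form the joint density. The observable is a quotient $\det(F_k(x_i))/\triangle_N(x)$ in the eigenvalues. Averaging over an update applies $(1-d/dx)^{-1}$ to each $F_k$. Unlike a transition density, the quotient is continuous where eigenvalues coincide, so the same rule applies all the way back to the zero matrix, where the quotient is a Wronskian. One triangular row operation turns the rows of this Wronskian into Rodrigues' formula, and the identity $\det(I+AB)=\det(I+BA)$ for finite matrices finishes the proof. Besides calculus and linear algebra, we use only textbook formulae for divided differences and classical polynomials, each stated where it is needed.

Several of these ideas are borrowed. Lemma~\ref{lem:step} is an integrated form of the known rank-one transition law (see~\cite[Section~2.2]{DW}), and its change of variables is that of~\cite{FR}. Divided differences were applied to interlacing spectra in~\cite{Olshanski}. Filling a Vandermonde determinant with polynomial martingales is Katori's method~\cite{Katori}, and Laguerre polynomials are the classical martingales of the gamma process~\cite{Schoutens}. At a single time, derivatives of the gamma weight appear in~\cite{KR}. The closing matrix identity is the device of Tracy and Widom~\cite{TW98,TW04}, and similar algebra underlies the proofs of the Eynard--Mehta theorem in~\cite{Johansson,BR}. Our contribution is the direct passage from the matrices to the kernel through a Wronskian (Proposition~\ref{prop:wronskian} and Lemma~\ref{lem:rows}), which we have not seen elsewhere.

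We now fix the model. Let $N\geq1$, and write $\Her_N$ for the Hermitian $N\times N$ matrices.

\begin{definition}
The LUP is the process $\bL(t)=\mathbf X(1)+\cdots+\mathbf X(t)$, $t=0,1,2,\ldots$, where the $\mathbf X(t)\in\Her_N$ are independent, each with density proportional to $e^{-\tr X}$ on the positive definite matrices. In particular, $\bL(0)=0$.
\end{definition}

A standard Gaussian vector is a random element of $\C^N$ with density $\pi^{-N}e^{-\|v\|^2}$. The following fact is classical~\cite{Goodman}; Appendix~\ref{app} gives its short proof.

\begin{lemma}\label{lem:gauss}
Each $\mathbf X(t)$ has the law of $\bv_1\bv_1^*+\cdots+\bv_N\bv_N^*$, where $\bv_1,\ldots,\bv_N$ are independent standard Gaussian vectors.
\end{lemma}

\section{Eigenvalue averages for the LUP}

For $a>-1$ and $t>0$, put
\begin{equation}
w_a(x):=\frac{x^ae^{-x}}{\Gamma(a+1)}\mathbf 1_{x>0},\qquad \kappa_t:=w_{Nt-1}.
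\end{equation}
Let $\F$ be the algebra of smooth real functions on $\R$ whose derivatives of every order $\geq0$ grow at most polynomially. On $\F$ we have the commuting operators $D=d/dx$ and
\begin{equation}
Tg(x):=\int_0^\infty g(x+u)e^{-u}du=e^x\int_x^\infty g(y)e^{-y}dy.
\end{equation}
Integration by parts, and the gamma law of a sum of independent exponential variables, give
\begin{equation}\label{T}
T=(1-D)^{-1},\qquad T^ng(x)=\int_\R w_{n-1}(y-x)g(y)dy\quad(n\geq1).
\end{equation}
Operators, including multiplication by a function, act on tuples of functions componentwise.

\begin{definition}
For $F=(F_0,\ldots,F_{N-1})\in\F^N$ and $X\in\Her_N$ with distinct eigenvalues $x_1,\ldots,x_N$, let
\begin{equation}
S[F](X):=\frac{\det(F_k(x_i))}{\triangle_N(x)},\qquad
\triangle_N(x):=\det(x_i^k)=\prod_{\ell<i}(x_i-x_\ell).
\end{equation}
Rows are indexed by $i=1,\ldots,N$ and columns by $k=0,\ldots,N-1$.
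\end{definition}

By Newton's interpolation formula, $S[F](X)$ is the determinant of the divided differences $F_k[x_1,\ldots,x_i]$. The Hermite--Genocchi formula~\cite{deBoor} says that $g[x_1,\ldots,x_i]$ is the mean of $g^{(i-1)}(\theta_1x_1+\cdots+\theta_ix_i)/(i-1)!$ over the simplex $\theta_\ell\geq0$, $\sum_\ell\theta_\ell=1$. Hence $S[F]$ extends to a continuous function of polynomial growth on all of $\Her_N$, and its value at zero is the Wronskian
\begin{equation}\label{S0}
S[F](0)=\det_{0\leq j,k<N}\Big(\frac{D^jF_k(0)}{j!}\Big).
\end{equation}
Call a tuple $p$ \emph{monic} if each $p_k$ is a monic polynomial of degree $k$. Directly from the definition,
\begin{equation}\label{rules}
S[p]=1\quad\text{for monic }p,\qquad
S[\phi F](X)=\det\phi(X)\,S[F](X)\quad\text{for }\phi\in\F,
\end{equation}
where $\det\phi(X)=\prod_i\phi(x_i)$. The next lemma is our only computation with eigenvalues.

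\begin{lemma}\label{lem:step}
Let $\bv$ be a standard Gaussian vector. For every $X\in\Her_N$ and $F\in\F^N$,
\begin{equation}
\E\,S[F](X+\bv\bv^*)=S[TF](X).
\end{equation}
\end{lemma}

\begin{proof}
Both sides are unitarily invariant and continuous in $X$, the left side by dominated convergence. So we may take $X=\diag(x_1,\ldots,x_N)$ with $x_1<\cdots<x_N<x_{N+1}:=\infty$. The variables $\xi_i=|\bv_i|^2$ are independent standard exponentials, and the eigenvalues $y_1\leq\cdots\leq y_N$ of $X+\bv\bv^*$ are determined by
\[
\prod_j(z-y_j)=\prod_i(z-x_i)-\sum_i\xi_i\prod_{\ell\neq i}(z-x_\ell).
\]
Both sides are monic of degree $N$, so this identity is equivalent to its $N$ instances $z=x_i$:
\begin{equation}\label{xi}
\xi_i=-\frac{\prod_j(x_i-y_j)}{\prod_{\ell\neq i}(x_i-x_\ell)},\qquad i=1,\ldots,N.
\end{equation}
These numbers are all positive exactly when $\prod_j(z-y_j)$ alternates in sign along $x_1,\ldots,x_{N+1}$, that is, when $y$ lies in the box $B=\prod_i(x_i,x_{i+1})$. Thus~\eqref{xi} is a smooth bijection from $B$ onto $(0,\infty)^N$. Its Jacobian is an alternating polynomial in $y$ of degree at most $N-1$ in each variable, and hence a multiple of $\triangle_N(y)$. Taking traces gives $\sum_i\xi_i=\sum_i(y_i-x_i)$. Therefore $y$ has density $c\,\triangle_N(y)\prod_ie^{x_i-y_i}$ on $B$, where $c$ depends only on $x$.

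The factor $\triangle_N(y)$ cancels the denominator of $S[F]$, and we can integrate row by row:
\[
\E\,S[F](X+\bv\bv^*)
=c\,e^{\sum_ix_i}\det\Big(\int_{x_i}^{x_{i+1}}F_k(y)e^{-y}dy\Big)
=c\,\triangle_N(x)\,S[TF](X).
\]
For the last equality, add to each row all the rows below it, which moves the upper limits to $\infty$. If $F$ is monic then so is $TF$, and this case gives $c\,\triangle_N(x)=1$.
\end{proof}

\begin{proposition}\label{prop:wronskian}
Let $U:=T^N$. For $M\geq1$, $\phi_1,\ldots,\phi_M\in\F$ and any monic tuple $p$,
\begin{equation}\label{wronskian}
\E\prod_{t=1}^M\det\phi_t(\bL(t))=S[U\phi_1U\phi_2\cdots U\phi_M\,p](0),
\end{equation}
where each operator acts on everything to its right.
\end{proposition}

\begin{proof}
By~\eqref{rules}, Lemma~\ref{lem:gauss} and $N$ applications of Lemma~\ref{lem:step},
\[
\E\big[\det\phi_t(\bL(t))\,S[F](\bL(t))\,\big|\,\bL(0),\ldots,\bL(t-1)\big]=S[U\phi_tF](\bL(t-1)).
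\]
Insert the factor $1=S[p](\bL(M))$ on the left of~\eqref{wronskian}, and use this rule for $t=M,\ldots,1$. Polynomial growth makes every expectation finite.
\end{proof}

Although we shall not need it, the transition density of~\cite{Ipsen} follows in the same way. Let $X$ have distinct eigenvalues $x_i$, and let $t>s\geq0$ be integers. Then $\E\det\phi(X+\bL(t)-\bL(s))=S[U^{t-s}\phi p](X)$. By~\eqref{T} and Andr\'eief's identity $N!\det(\int g_ih_k)=\int_{\R^N}\det(g_i(y_j))\det(h_k(y_j))dy$, this is the integral of $\prod_j\phi(y_j)$ against
\begin{equation}\label{transition}
\frac1{N!}\frac{\triangle_N(y)}{\triangle_N(x)}\det_{1\leq i,j\leq N}\big(\kappa_{t-s}(y_j-x_i)\big).
\end{equation}
Such products determine a symmetric measure by polarisation, so~\eqref{transition} is the transition density of the unordered eigenvalues.

\section{The spatiotemporal correlation kernel of the LUP}

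Fix an arbitrary final time $M\geq1$. The eigenvalues $x_i(t)$ of $\bL(t)$ give $NM$ labelled points $(x_i(t),t)$ in $\Omega=\R\times\{1,\ldots,M\}$. We write $dz$ for the product of Lebesgue and counting measure on $\Omega$.

\begin{definition}
Let $\alpha_m$ be the measure on $\Omega^m$ which assigns to a set the expected number of ordered $m$-tuples of these points, with distinct labels $(i,t)$, that lie in it. The $m$-point correlation function $R_m$ is the density of $\alpha_m$.
\end{definition}

If $k_t$ of the arguments lie at time $t$, then $R_m$ is $\prod_tN!/(N-k_t)!$ times the corresponding marginal density of the unordered eigenvalues, so this agrees with the definition in~\cite{Ipsen}. For $f\in C_c^\infty(\Omega)$ and $f_t:=f(\cdot,t)$, multiplying out gives
\begin{equation}\label{generating}
\E\prod_{t=1}^M\prod_{i=1}^N\big(1+\epsilon f_t(x_i(t))\big)=\sum_{m\geq0}\frac{\epsilon^m}{m!}\int f^{\otimes m}d\alpha_m.
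\end{equation}

We need three standard facts about the monic Laguerre polynomials with $a>-1$, namely the explicit sum, orthogonality, and Rodrigues' formula on $x>0$~\cite[\S18.3 and \S18.5]{NIST}:
\begin{gather}
\widetilde L_k^a(x)=\sum_{j=0}^k(-1)^j\binom{a+k}{j}\frac{k!}{(k-j)!}x^{k-j}=(1-D)^{a+k}x^k,\label{sum}\\
\int_\R\widetilde L_j^a\widetilde L_k^aw_a\,dx=r_k^a\delta_{jk},\qquad r_k^a:=k!\,\frac{\Gamma(a+k+1)}{\Gamma(a+1)},\label{ortho}\\
\frac{(-D)^kw_{a+k}}{k!}=\frac{\widetilde L_k^aw_a}{r_k^a}.\label{rodrigues}
\end{gather}
For points $(x,s),(y,t)\in\Omega$, set
\[
P_k(y,t):=\widetilde L_k^{N(t-1)}(y),\qquad
Q_k(x,s):=\frac{P_k(x,s)\,w_{N(s-1)}(x)}{r_k^{N(s-1)}},\qquad
V(y,t;x,s):=\mathbf 1_{s>t}\,\kappa_{s-t}(x-y).
\]
For $s>t$, equation~\eqref{T} says that $V(\cdot,t;\cdot,s)$ is the kernel of $U^{s-t}$. Since $U=(1-D)^{-N}$, equation~\eqref{sum} gives
\begin{equation}\label{martingale}
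U^{s-t}P_k(\cdot,s)=P_k(\cdot,t),\qquad s\geq t\geq1.
\end{equation}
The functions $Q_j$ come from the rows of the Wronskian.

\begin{lemma}\label{lem:rows}
For $0\leq j<N$ and $g\in\F$, let $\lambda_j(g):=\frac1{j!}\big(D^j(1-D)^{N-1-j}g\big)(0)$. Then, for $F\in\F^N$ and integers $t\geq1$,
\begin{equation}
S[F](0)=\det_{0\leq j,k<N}\big(\lambda_j(F_k)\big),\qquad \lambda_j(U^tg)=\int_\R Q_j(x,t)g(x)dx.
\end{equation}
\end{lemma}

\begin{proof}
The operator $D^j(1-D)^{N-1-j}$ is $D^j$ plus a combination of $D^{j+1},\ldots,D^{N-1}$, so the first formula is~\eqref{S0} after row operations. For the second, put $a=N(t-1)$. By~\eqref{T},
\[
\lambda_j(U^tg)=\frac1{j!}\big(T^{a+j+1}D^jg\big)(0)=\frac1{j!}\int_0^\infty w_{a+j}\,D^jg\,dx.
\]
Integrate by parts $j$ times and use~\eqref{rodrigues}. There are no boundary terms, because $w_{a+j}$ vanishes to order at least $j$ at the origin and decays exponentially.
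\end{proof}

\begin{theorem}[Ipsen~\cite{Ipsen}]\label{thm:main}
For every $N\geq1$, the eigenvalues of the LUP at positive integer times form a determinantal point process. That is, $R_m(z_1,\ldots,z_m)=\det_{1\leq i,j\leq m}(K_N(z_i\,|\,z_j))$ for all $m\geq1$, with
\begin{equation}\label{kernel}
K_N(y,t\,|\,x,s)=\sum_{k=0}^{N-1}\frac{\widetilde L_k^{N(t-1)}(y)\widetilde L_k^{N(s-1)}(x)}{r_k^{N(s-1)}}\,w_{N(s-1)}(x)-\mathbf 1_{s>t}\,\kappa_{s-t}(x-y).
\end{equation}
\end{theorem}

\begin{proof}
Take $\phi_t=1+\epsilon f_t$ and $p_k=P_k(\cdot,M)$ in Proposition~\ref{prop:wronskian}. Multiplying out and using~\eqref{martingale},
\[
U\phi_1\cdots U\phi_Mp_k=U^Mp_k+\sum_{n=1}^M\epsilon^n\sum_{1\leq t_1<\cdots<t_n\leq M}
U^{t_1}f_{t_1}U^{t_2-t_1}f_{t_2}\cdots U^{t_n-t_{n-1}}f_{t_n}P_k(\cdot,t_n).
\]
Apply $\lambda_j$ and use Lemma~\ref{lem:rows}. The first term gives $\delta_{jk}$ by~\eqref{ortho}. Hence~\eqref{generating} equals $\det(I_N+A)$, where $d\mu=f\,dz$ and
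\begin{equation}\label{A}
A_{jk}=\sum_{n=1}^M\epsilon^n\int_{\Omega^n}Q_j(z_1)V(z_1;z_2)\cdots V(z_{n-1};z_n)P_k(z_n)\,d\mu^{\otimes n}.
\end{equation}
We claim that the coefficient of $\epsilon^m$ in $\det(I_N+A)$ is
\begin{equation}\label{claim}
\frac1{m!}\int_{\Omega^m}\det_{1\leq i,j\leq m}\big(K_N(z_i\,|\,z_j)\big)\,d\mu^{\otimes m}.
\end{equation}

First replace $\mu$ in~\eqref{A} and~\eqref{claim} by a signed measure with finite support. With $z,z'$ running over the support, form the matrices
\[
\mathsf P=\big(P_k(z)\big)_{z,k},\qquad
\mathsf Q=\big(Q_j(z')\mu\{z'\}\big)_{j,z'},\qquad
\mathsf V=\big(V(z;z')\mu\{z'\}\big)_{z,z'}.
\]
Since $V$ vanishes unless time strictly increases, $\mathsf V^M=0$. So $A=\epsilon\mathsf Q(I-\epsilon\mathsf V)^{-1}\mathsf P$ and $\det(I-\epsilon\mathsf V)=1$, whence
\[
\det(I_N+A)=\det\big(I+\epsilon(I-\epsilon\mathsf V)^{-1}\mathsf P\mathsf Q\big)=\det\big(I+\epsilon(\mathsf P\mathsf Q-\mathsf V)\big).
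\]
The matrix $\mathsf P\mathsf Q-\mathsf V$ has entries $K_N(z\,|\,z')\mu\{z'\}$. The coefficient of $\epsilon^m$ is the sum of its principal $m\times m$ minors, which is~\eqref{claim}.

Now apply this to the measure with mass $hf(x,t)$ at each $(x,t)$ with $x\in h\mathbb Z$, and let $h\downarrow0$. The integrands in~\eqref{A} and~\eqref{claim} are locally bounded and continuous off finitely many hyperplanes, so these Riemann sums converge. This proves the claim for $d\mu=f\,dz$.

By~\eqref{generating}, the symmetric measures $\alpha_m$ and $\det(K_N(z_i\,|\,z_j))\,dz_1\cdots dz_m$ therefore agree on $f^{\otimes m}$ for all $f\in C_c^\infty(\Omega)$. By polarisation they agree on all tensor products of $m$ test functions, so they are equal.
\end{proof}

At a single time, Theorem~\ref{thm:main} gives the classical LUE correlation functions, and for $m=N$ the LUE eigenvalue density. In the argument above these are consequences rather than inputs.

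\section{Long-time limit and the extended Hermite kernel}

The operator form of~\eqref{sum} also gives a quick proof of the scaling limit in~\cite{Ipsen}, without asymptotics for the zeros of Laguerre polynomials. The monic Hermite polynomials are $\widetilde H_k(x)=e^{-D^2/4}x^k$, with squared norms $m_k=\sqrt\pi\,k!/2^k$ for the weight $e^{-x^2}$. Mehler's formula~\cite[18.18.28]{NIST} states that, for $|\rho|<1$,
\begin{equation}\label{mehler}
\sum_{k=0}^\infty\rho^k\frac{\widetilde H_k(u)\widetilde H_k(v)}{m_k}e^{-v^2}
=\frac1{\sqrt{\pi(1-\rho^2)}}\exp\Big(-\frac{(v-\rho u)^2}{1-\rho^2}\Big).
\end{equation}
The expression~\eqref{kernel} makes sense for all real $t,s\geq1$, and we read it that way below.

\begin{theorem}[Ipsen~\cite{Ipsen}]
Fix $N\geq1$, $s,t>0$ and $x,y\in\R$, and put
\[
h_k:=\frac1{\sqrt{2s}}\Big(\frac ts\Big)^{k/2}\,
\frac{\widetilde H_k\big(y/\sqrt{2t}\big)\widetilde H_k\big(x/\sqrt{2s}\big)}{m_k}\,e^{-x^2/2s}.
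\]
Then
\begin{equation}\label{limit}
\lim_{\gamma\to\infty}\sqrt{N\gamma}\,K_N\Big(\sqrt{N\gamma}\,y+N\gamma t,\gamma t\,\Big|\,\sqrt{N\gamma}\,x+N\gamma s,\gamma s\Big)=
\begin{cases}
\phantom{-}\sum_{k=0}^{N-1}h_k,&s\leq t,\\[2pt]
-\sum_{k=N}^\infty h_k,&s>t.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Let $\sigma=\sqrt{N\gamma}$ and $a=\sigma^2\tau+b$, with $\tau>0$ and $b\in\R$ fixed. On polynomials of degree at most $k$ the operator $D$ is nilpotent, and $\sigma\tau D+(a+k)\log(1-D/\sigma)\to-\tau D^2/2$. So~\eqref{sum} gives
\[
\sigma^{-k}\widetilde L_k^a(\sigma^2\tau+\sigma x)=e^{\sigma\tau D}(1-D/\sigma)^{a+k}x^k
\longrightarrow e^{-\tau D^2/2}x^k=(2\tau)^{k/2}\widetilde H_k\big(x/\sqrt{2\tau}\big).
\]
Moreover, $\sigma^{-2k}r_k^a\to k!\,\tau^k$. Stirling's formula, with $u=\sigma x-b$, gives
\[
\sigma w_a(\sigma^2\tau+\sigma x)\sim\frac{\sigma}{\sqrt{2\pi a}}\,e^{a\log(1+u/a)-u}\longrightarrow\frac{e^{-x^2/2\tau}}{\sqrt{2\pi\tau}}.
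\]
Use these limits in~\eqref{kernel} with $(\tau,b)=(t,-N)$, $(s,-N)$ and, if $s>t$, $(s-t,-1)$. The left side of~\eqref{limit} becomes
\[
\sum_{k=0}^{N-1}h_k-\mathbf 1_{s>t}\,\frac{e^{-(x-y)^2/2(s-t)}}{\sqrt{2\pi(s-t)}}.
\]
For $s>t$ the Gaussian equals $\sum_{k\geq0}h_k$, by~\eqref{mehler} with $\rho=\sqrt{t/s}$, $u=y/\sqrt{2t}$ and $v=x/\sqrt{2s}$.
\end{proof}

As observed in~\cite{Ipsen}, the right side of~\eqref{limit} is a form of the extended Hermite kernel of $\beta=2$ Dyson Brownian motion.

\appendix

\section{Proof of the Gaussian representation of the increments}\label{app}

To prove Lemma~\ref{lem:gauss}, we compare Laplace transforms at $B\in\Her_N$ with $C:=I_N+B$ positive definite. A Gaussian integral gives
\[
\E\exp\Big(-\tr B\sum_{n=1}^N\bv_n\bv_n^*\Big)=\Big(\pi^{-N}\int_{\C^N}e^{-v^*Cv}dv\Big)^N=(\det C)^{-N}.
\]
The substitution $X=C^{-1/2}YC^{-1/2}$ preserves the positive definite cone. In a basis where $C=\diag(c_1,\ldots,c_N)$, its Jacobian is seen to be $\prod_ic_i^{-1}\prod_{i<j}(c_ic_j)^{-1}=(\det C)^{-N}$. Hence
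\[
\E\,e^{-\tr B\mathbf X(t)}=\frac{\int_{X>0}e^{-\tr CX}dX}{\int_{Y>0}e^{-\tr Y}dY}=(\det C)^{-N}.
\]
The two transforms agree in a neighbourhood of $B=0$, so the two laws coincide.\qed

\end{document}
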